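\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\rhoT}{\overline\rho_T}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\reg}[1]{|\!|\!|#1|\!|\!|}

\title{Learning interaction kernels in mean-field equations:\\
exponential convergence in mesh size\\ and sharp rates without coercivity}
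\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the radial interaction kernel of a mean-field equation on $\R^d$ from the values of one solution on a space-time mesh of size $h$. Lang and Lu obtained, in dimension one, a rate below the order of their numerical integrator; in $L^2$ it rests on a coercivity condition. We show that regularized least squares for their error functional, discretized at an order proportional to $1/h$, converges like $e^{-c/h}$ in the norm of the functional on time intervals away from zero. The kernel may be discontinuous, singular and of infinite range. For an $H^s$ kernel of finite range, the estimator converges in $L^2$ at the rate $(h\log\frac1h)^s$, with no coercivity, source or deconvolvability condition. If the initial density is in $H^\beta$, the rate in the norm of the functional on the whole time interval is $(h\log\frac1h)^{s+\beta+(d+1)/2}$. For data of precision $e^{-1/h}$, lower bounds show that the $L^2$ rate is optimal, including the logarithm, and that the second exponent is optimal among bounded estimators.
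\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the recovery of the radial interaction kernel $\phi$ in the mean-field equation
\begin{equation}\label{eq:MFE}
\partial_t u=\nu\Delta u+\nabla\cdot[u\,(K_\phi*u)],\qquad K_\phi(x)=\phi(|x|)\frac{x}{|x|},\qquad x\in\R^d,\ 0<t\le T,
\end{equation}
from discrete values of a single solution. The viscosity $\nu>0$ is known, each $u(\cdot,t)$ is a probability density, and the initial density $u_0$ is unknown. The equation describes a large population of Brownian particles with pairwise force $-K_\phi$, in situations where one can measure their concentration but cannot follow them individually. The data are numbers $u_{m,l}$ with
\begin{equation}\label{eq:data}
|u_{m,l}-u(m\Delta x,l\Delta t)|\le\delta,\qquad m\in\mathbb Z^d,\quad l=1,\dots,T/\Delta t ,
\end{equation}
of which our estimator reads finitely many. We measure their resolution by
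\[
h=\Delta x+\Delta t+\frac1{\log(1/\delta)} .
\]
Exact data correspond to $\delta=0$ and $h=\Delta x+\Delta t$.

Lang and Lu \cite{LL22} derived a quadratic error functional for this problem from the likelihood of the underlying diffusion, and minimized it over an $n$-dimensional hypothesis space. They measure the error in two ways. One is the norm of $L^2(\rhoT)$, where $\rhoT$ is the time average over $[0,T]$ of the law of the distance between two independent samples of $u(\cdot,t)$. The other, which they call the RKHS norm, is the seminorm $\|\cdot\|_G=\|\cdot\|_{G,0}$, where
\[
\|\psi\|_{G,\tau}^2=\frac1T\int_\tau^T\!\!\int_{\R^d}|K_\psi*u|^2u\,dx\,dt .
\]
For $d=1$, exact data and $u\in W^{2,\infty}$, they bound the discretization error on a fixed hypothesis space by $C(\Delta x+\Delta t)$. When $\Delta t=0$, they balance a discretization error $n(\Delta x)^\alpha$ against an approximation error $n^{-s}$ and obtain the rate
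\begin{equation}\label{eq:LLrate}
(\Delta x)^{\alpha s/(s+1)} .
\end{equation}
Here $\alpha$ is the order of the numerical integrator, and $\alpha=1$ for the scheme they analyze. In $L^2(\rhoT)$ their bound contains the inverse of a coercivity constant. They later showed that the operator to be inverted is compact \cite{LL23}, so this constant tends to zero as $n\to\infty$. The $L^2$ rate \eqref{eq:LLrate} is therefore conditional.

Several works have built on this approach. Carrillo, Estrada-Rodriguez, Mikol\'as and Tang \cite{CEMT} extended the error analysis to nonlinear diffusion and noisy data, and showed that $\|\cdot\|_G$ controls the Wasserstein distance between solutions under regularity conditions. Gao, Lang and Lu \cite{GLL} generalized the functional to other weak-form operators. Hu, Ortega and Yin \cite{HOY} proved mesh rates, with exponent below $1/2$, for a kernel method under a source condition. On the statistical side, Nickl, Pavliotis and Ray \cite{NPR} recover the potential on the torus from noisy density values, given a polynomial lower bound on the Fourier coefficients of $u_0$. They also observed that the smoothness of the potential and that of $u_0$ add up in the forward problem. For particle data, see \cite{DH,YCY} for deconvolution methods and \cite{BPZ} for fast rates in the analogue of $\|\cdot\|_G$.

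We keep the error functional and the Tikhonov regularization of \cite{LL22} and change the discretization. Diffusion makes $u$ analytic at positive times however rough $\phi$ is, so the order of the discretization can grow like $1/h$. In every dimension, and for each fixed $\tau>0$, the resulting estimator satisfies (see Theorem \ref{thm:exp})
\begin{equation}\label{eq:intro1}
\|\hphi-\phi\|_{G,\tau}\le Ce^{-c/h}.
\end{equation}
We need only that $K_\phi$ is locally integrable with a uniform bound and that $u$ has exponential tails.

Next, suppose that $\phi$ lives on a bounded interval $[0,R]$, as it does in \cite{LL22}. If $\phi\in H^s(0,R)$ and $u_0\in H^\beta$, then (see Theorem \ref{thm:rate})
\begin{equation}\label{eq:intro2}
\|\hphi-\phi\|_{L^2(\rhoT)}\le C\Big(h\log\frac1h\Big)^{s},\qquad
\|\hphi-\phi\|_{G}\le C\Big(h\log\frac1h\Big)^{s+\beta+\frac{d+1}2}.
\end{equation}
Time is discrete here, and no identifiability condition is assumed. For $d=1$ and $\beta=2$, which corresponds to the regularity in \cite{LL22}, the exponents are $s$ and $s+3$, against $s/(s+1)$ for the scheme analyzed there. If $u_0$ is a Gaussian mixture, the second bound improves to $C\exp(-c/(h\log\frac1h))$.

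When $\Delta x$, $\Delta t$ and $1/\log(1/\delta)$ are comparable, no estimator improves on the first rate in \eqref{eq:intro2}, and no bounded estimator improves on the exponent in the second (see Theorem \ref{thm:lower}). The upper bounds hold for exact data too, but we do not claim that they are optimal when $\delta=0$.

Coercivity is replaced by a stability estimate: if $\|\psi\|_{G,\tau}\le e^{-D}$, then about $D/\log D$ moments of $\psi$ are exponentially small. The idea of deconvolving a compactly supported function from frequencies near the origin, and the scale $D/\log D$, appear in Meister's work on density deconvolution \cite{Mei}. Here the convolution is controlled only against the weight $u$, for which we assume no lower bound. We remove the weight by Vessella's propagation of smallness \cite{Ves,AEWZ}. Analyticity is obtained by the classical parameter trick \cite{Ang}; see \cite{AH} for an analyticity result on a related chemotaxis system.

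Section \ref{sec:infer} defines the estimator. Section \ref{sec:conv} proves the upper bounds, with three technical lemmas deferred to Appendix \ref{app}. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} lists limitations and open questions.

\paragraph{Notation}
Table \ref{tab:notation} collects the main symbols. The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $d,\nu,T,a,B,\tau,\theta$ and, where these occur, $R,s,\beta,\varrho$. The same holds for the thresholds implicit in ``small'' and ``large''. We write $u(t)=u(\cdot,t)$.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\ \midrule
$\|\cdot\|_p$ & unweighted $L^p$ norm, on $(0,\infty)$ for kernels and on $\R^d$ otherwise\\
$\|f\|_{(a)}$ & $\sup_x e^{a|x|}|f(x)|$\\
$\|\psi\|_*$ & $\sup_{j=0,1,\dots}\int_j^{j+1}|\psi(r)|\min(r,1)^{d-1}dr$; note that $\|\psi\|_*\le\|\psi\|_2$\\
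$\Psi$ & the potential $\Psi(x)=\int_1^{|x|}\psi(r)dr$, with $\nabla\Psi=K_\psi$\\
$\varpi(f,y)$ & modulus of continuity $\sup_{0<z\le y}\|f(\cdot+z)-f\|_{L^2(0,R-z)}$\\
$S_t$, $\Gamma_t$ & the semigroup $e^{\nu t\Delta}$ and its kernel\\
$\mF f$ & Fourier transform $\int e^{-ix\cdot\xi}f(x)dx$\\
$\Ball(x,r)$ & ball in $\R^d$ with center $x$ and radius $r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference of the interaction kernel}\label{sec:infer}
The estimator is obtained by interpolating the data locally, inserting the interpolant into the error functional, and solving one linear system.

\subsection{The error functional and its discretization}
\begin{assumption}\label{ass}
There are $a,B>0$ such that $\|\phi\|_*\le B$ and, for every $t\in[0,T]$, $u(t)$ is a probability density with $\|u(t)\|_{(a)}\le B$. Equation \eqref{eq:MFE} holds in the mild form
\begin{equation}\label{eq:mild}
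u(t)=S_tu_0+\int_0^t\nabla\cdot S_{t-r}[u\,(K_\phi*u)](r)\,dr .
\end{equation}
\end{assumption}

If $\phi$ is bounded, or if $K_\phi\in L^1+L^\infty$ and $u$ is bounded, then the drift is bounded and the tail condition follows from the same condition on $u_0$, with a larger $B$. Exponential tails take the place of the bounded support assumed in \cite{LL22}; by Lemma \ref{lem:analytic} below, the support is never bounded at positive times.

A unit ball meets the sphere of radius $r$ in a set of area at most $C\min(r,1)^{d-1}$, so $\int_{\Ball(x,1)}|K_\psi|\le C\|\psi\|_*$ for every $x$. Also $\int_{\Ball(0,1)}|\Psi|\le C\|\psi\|_*$ by Fubini's theorem, and $|\Psi(x)|\le|x|\|\psi\|_*$ for $|x|\ge1$. Summing over a covering by unit balls gives
\begin{equation}\label{eq:conv}
\|K_\psi*f\|_\infty\le C\|\psi\|_*\|f\|_{(a/2)},\qquad
|\Psi*f(x)|\le C(1+|x|)\|\psi\|_*\|f\|_{(a/2)} .
\end{equation}
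We also use $\|f_1*f_2\|_{(a)}\le\|e^{a|\cdot|}f_1\|_1\|f_2\|_{(a)}$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}[Analyticity]\label{lem:analytic}
Under Assumption \ref{ass}, for each $\tau\in(0,T)$ there is $C$ such that
\[
\|\partial_{x,t}^\mu u(t)\|_{(a)}\le C^{|\mu|+1}\mu!\qquad\text{for all }t\in[\tau,T]\text{ and all multi-indices }\mu .
\]
\end{lemma}

Fix $\tau\in(0,T)$ from now on. The error functional of \cite{LL22}, restricted to $[\tau,T]$, is
\begin{equation}\label{eq:E}
\mE(\psi)=\frac1T\int_\tau^T\!\!\int_{\R^d}\Big[|K_\psi*u|^2u+2\,\partial_tu\,(\Psi*u)+2\nu\nabla u\cdot(K_\psi*u)\Big]dx\,dt .
\end{equation}
Let $\|\psi\|_*<\infty$. Multiply \eqref{eq:MFE} by $\Psi*u$ and integrate by parts, which is justified by \eqref{eq:conv} and Lemma \ref{lem:analytic}. This gives $\int\partial_tu\,(\Psi*u)=-\int[\nu\nabla u+u(K_\phi*u)]\cdot(K_\psi*u)$. Hence, as in \cite{LL22},
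\begin{equation}\label{eq:square}
\mE(\psi)=\|\psi-\phi\|_{G,\tau}^2-\|\phi\|_{G,\tau}^2 .
\end{equation}

\paragraph{The functional from discrete data}
Choose a small parameter $\theta\in(0,\tau/2]$ and set
\[
k=\lfloor\theta/h\rfloor,\qquad N=\lceil1/h\rceil,\qquad \lambda=e^{-\theta/(4h)} .
\]
Keep only the submesh through $(0,T)$ with steps $\lfloor h/\Delta x\rfloor\Delta x$ and $\lfloor h/\Delta t\rfloor\Delta t$. Both steps lie in $(h/2,h]$. Call a cell of this submesh \emph{active} if it lies in $\{t\le T\}$ and meets $\{|x|\le1/(ah)\}\times[\tau,T]$. The \emph{block} of an active cell starts at the vertex whose coordinates are all maximal and extends $k$ steps downward in each of the $d+1$ coordinates. It lies in $\{\tau/2\le t\le T\}$.

On an active cell, let $v$ be the polynomial of degree at most $k$ in each variable that interpolates the data at the $(k+1)^{d+1}$ nodes of the block. Set $v=0$ elsewhere. We define $\mE_h$ by \eqref{eq:E} with $v$ in place of $u$, the derivatives being taken cell by cell.

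\subsection{Hypothesis spaces and regularization}
We use two hypothesis spaces, each with a Hilbert norm $\reg{\cdot}\ge\|\cdot\|_*$.
\begin{itemize}
\item \textbf{General kernels.} The space $\mH_{\rm I}$ consists of the functions that vanish on $(N,\infty)$ and are polynomials of degree at most $N$ on each $(j,j+1)$, $0\le j<N$. Its norm is $\reg\psi=\|\psi\|_2$.
\item \textbf{Kernels of range $R$.} The space $\mH_{\rm II}$ consists of the polynomials of degree at most $N$ on $[0,R]$, extended by zero. Its norm is $\reg\psi=\|\psi\|_{H^s(0,R)}$, for a given integer $s\ge0$.
\end{itemize}
For either choice of $\mH$, the estimator is
\begin{equation}\label{eq:est}
\hphi=\operatorname*{arg\,min}_{\psi\in\mH}\big\{\mE_h(\psi)+\lambda\reg\psi^2\big\}.
\end{equation}

\subsection{The algorithm}
\begin{enumerate}
\item Thin the mesh and form the piecewise polynomial $v$.
\item Take a basis $\{\phi_i\}$ of $\mH$ that is orthonormal for $\reg\cdot$. Compute the symmetric matrix $\mathbf A$ and the vector $\mathbf b$ for which $\mE_h(\sum_i\mathbf c_i\phi_i)=\mathbf c^\top\mathbf A\mathbf c-2\mathbf b^\top\mathbf c$.
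\item Return $\hphi=\sum_i\mathbf c_i\phi_i$ with $\mathbf c=(\mathbf A+\lambda I)^{-1}\mathbf b$.
\end{enumerate}
The entries of $\mathbf A$ and $\mathbf b$ are cubic and quadratic forms in the data, with coefficients that do not depend on the data.

\section{Convergence of the estimator in mesh size}\label{sec:conv}
Assumption \ref{ass} is in force throughout this section. For convergence in $L^2$ we add the following.

\begin{assumption}[Finite range]\label{ass:range}
The kernel $\phi$ vanishes on $(R,\infty)$, and $\|\phi\|_{H^s(0,R)}\le B$ for an integer $s\ge0$.
\end{assumption}

No boundary condition is imposed at $0$ or at $R$, so $K_\phi$ may jump there.

\subsection{Error bounds for the estimator}
In both theorems, $\theta$ is any fixed number in $(0,\theta_0]$, where $\theta_0>0$ depends only on the other fixed parameters, and $h$ is small.

\begin{theorem}[Exponential convergence]\label{thm:exp}
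Let $d\ge1$ and let Assumption \ref{ass} hold. For all data satisfying \eqref{eq:data}, the estimator \eqref{eq:est} on $\mH_{\rm I}$ is well defined, and
\begin{equation}\label{eq:exp}
\|\hphi-\phi\|_{G,\tau}\le Ce^{-c/h}.
\end{equation}
\end{theorem}

\begin{theorem}[Rates without coercivity]\label{thm:rate}
Let $d\ge1$, let Assumptions \ref{ass} and \ref{ass:range} hold, and put $\epsilon_h=h\log(1/h)$. For all data satisfying \eqref{eq:data}, the estimator \eqref{eq:est} on $\mH_{\rm II}$ is well defined and satisfies \eqref{eq:exp} and $\|\hphi\|_{H^s(0,R)}\le C$. Moreover:
\begin{enumerate}
\item[\rm(a)] $\|\hphi-\phi\|_{L^2(\rhoT)}\le C\|\hphi-\phi\|_2\le C\epsilon_h^{\,s}$.
\item[\rm(b)] If $\|u_0\|_{H^\beta}\le B$ for some $\beta\ge0$, then $\|\hphi-\phi\|_G\le C\epsilon_h^{\,s+\beta+(d+1)/2}$.
\item[\rm(c)] If $\|e^{\varrho|\xi|}\mF u_0\|_2\le B$ for some $\varrho>0$, then $\|\hphi-\phi\|_G\le Ce^{-c/\epsilon_h}$.
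\item[\rm(d)] For a suitable $n\asymp1/\epsilon_h$, independent of $(\phi,u)$, the smoothing operator $\mJ_n$ in \eqref{eq:J} gives $\|\mJ_n\hphi-\phi\|_2\le C\varpi(\phi,\epsilon_h)+Ce^{-c/h}$.
\end{enumerate}
\end{theorem}

Part (d) matters when $s=0$. It gives convergence for every $\phi\in L^2(0,R)$, and the rate $\epsilon_h^{1/2}$ when $\phi$ has bounded variation.

The proofs use Propositions \ref{prop:num} and \ref{prop:stab} below, and the next two lemmas, which are proved in Appendix \ref{app}.

\begin{lemma}[Approximation error]\label{lem:approx}
There is $\psi\in\mH_{\rm I}$ with $\|\psi-\phi\|_{G,\tau}\le Ce^{-cN}$ and $\reg\psi\le CN^{2d}$. Under Assumption \ref{ass:range}, there is $\psi\in\mH_{\rm II}$ with $\|\psi-\phi\|_{G,\tau}\le Ce^{-cN}$ and $\reg\psi\le C$. The constants do not depend on $\theta$.
\end{lemma}

\begin{lemma}[High frequencies of the solution]\label{lem:tail}
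Let Assumption \ref{ass:range} hold and let $\kappa\ge1$. The integral $\int_0^T\int_{|\xi|>\kappa}|\mF u|^2d\xi\,dt$ is at most $C\kappa^{-2\beta-2}$ if $\|u_0\|_{H^\beta}\le B$, and at most $Ce^{-c\kappa}$ if $\|e^{\varrho|\xi|}\mF u_0\|_2\le B$.
\end{lemma}

We also need the Fourier transform of a radial field. If $\psi\in L^2$ vanishes on $(R,\infty)$, polar coordinates give
\begin{equation}\label{eq:FK}
\mF K_\psi(\xi)=-i\frac{\xi}{|\xi|}\int_0^R\psi(r)\,r^{d-1}Y(r|\xi|)\,dr,\qquad Y(z)=\int_{\Sp}\omega_1\sin(z\omega_1)\,d\omega .
\end{equation}
The function $Y$ is odd, and all its derivatives are bounded by $|\Sp|$. It equals $(2\pi)^{d/2}z^{1-d/2}J_{d/2}(z)$, so the asymptotics of the Bessel function give, for some $c_d>0$,
\begin{equation}\label{eq:bessel}
Y(z)=c_d\,z^{-(d-1)/2}\big[\cos(z-\vartheta)+O(1/z)\big]\quad\text{as }z\to\infty,\qquad\vartheta=(d+1)\pi/4 .
\end{equation}
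In particular $|Y(z)|\le Cz^{-(d-1)/2}$ for all $z>0$, and
\begin{equation}\label{eq:FKdecay}
|\mF K_\psi(\xi)|\le C|\xi|^{-(d-1)/2}\|\psi\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
For small $h$, Proposition \ref{prop:num} gives $|\mE_h(\psi)-\mE(\psi)|\le\frac\lambda2(1+\reg\psi^2)$ on either hypothesis space. By \eqref{eq:square}, the quadratic function minimized in \eqref{eq:est} is then at least $\frac\lambda2\reg\psi^2-C$. So $\mathbf A+\lambda I$ is positive definite and $\hphi$ is well defined. Comparing the values at $\hphi$ and at any $\psi\in\mH$, and using \eqref{eq:square} again, we get
\begin{equation}\label{eq:oracle}
\|\hphi-\phi\|_{G,\tau}^2+\frac\lambda2\reg{\hphi}^2\le\|\psi-\phi\|_{G,\tau}^2+\frac{3\lambda}2\reg\psi^2+\lambda .
\end{equation}
With $\psi\in\mH_{\rm I}$ from Lemma \ref{lem:approx}, the right side is at most $Ce^{-cN}+C\lambda N^{4d}\le Ce^{-c/h}$.
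\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take $\psi\in\mH_{\rm II}$ from Lemma \ref{lem:approx}. If $\theta_0$ is small, the right side of \eqref{eq:oracle} is at most $C\lambda$. So $\varphi=\hphi-\phi$ satisfies
\[
\|\varphi\|_{H^s(0,R)}\le C,\qquad\|\varphi\|_{G,\tau}\le Ce^{-\theta/(8h)} .
\]
Apply Proposition \ref{prop:stab} to $\varphi/C$ with $D=\theta/(8h)$; the integer $n$ there is comparable to $1/\epsilon_h$. The first bound in \eqref{eq:stab1} gives (a), because $\rhoT$ has density at most $Cr^{d-1}$. Part (d) follows from \eqref{eq:stab2} and $\mJ_n\hphi-\phi=\mJ_n\varphi+(\mJ_n\phi-\phi)$.

For (b) and (c), bound the weight $u$ by $B$, use Plancherel's identity, and split at $\kappa=n/(e^2R)$. By \eqref{eq:stab1} and \eqref{eq:FKdecay},
\[
\|\varphi\|_G^2\le C\int_0^T\!\!\int|\mF K_\varphi|^2|\mF u|^2d\xi\,dt
\le Ce^{-2n}+Cn^{-2s-(d-1)}\int_0^T\!\!\int_{|\xi|>\kappa}|\mF u|^2d\xi\,dt .
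\]
Lemma \ref{lem:tail} completes the proof.
\end{proof}

\begin{remark}[Rough kernels]
The opinion dynamics example of \cite{LL22} has a discontinuous, piecewise linear kernel of finite range and a Gaussian mixture as initial density. As noted there, the rate \eqref{eq:LLrate} does not apply to it. Theorem \ref{thm:rate} with $s=0$ gives the rate $e^{-c/\epsilon_h}$ in $\|\cdot\|_G$ and, after smoothing, $\epsilon_h^{1/2}$ in $L^2$. Theorem \ref{thm:exp} covers the kernels $\phi(r)=\pm r^{-p}$ with $0\le p<d$, including the Keller--Segel kernel $p=d-1$, for as long as the solution stays bounded.
\end{remark}

\begin{remark}[The range condition]
The finite range cannot simply be dropped from Theorem \ref{thm:rate}(a). Let $d=1$ and let $u_0$ be the equal mixture of two Gaussians with means $\pm1$ and the same variance. Then $\mF(S_tu_0)(\pm\pi/2)=0$ for all $t$. So $S_tu_0$ solves \eqref{eq:MFE} both for $\phi=0$ and for $\phi(r)=\sin(\pi r/2)$.
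\end{remark}

\subsection{Numerical error in the error functional}
\begin{proposition}\label{prop:num}
If $\theta_0$ is small and $0<\theta\le\theta_0$, then for small $h$ and all $\psi$ with $\|\psi\|_*<\infty$,
\[
|\mE_h(\psi)-\mE(\psi)|\le Ce^{-\theta/(2h)}\big(1+\|\psi\|_*^2\big).
\]
\end{proposition}

\begin{proof}
We first show that, for almost every $t\in[\tau,T]$,
\begin{equation}\label{eq:interp}
\|(v-u)(t)\|_{(a/2)}+\|\nabla_{x,t}(v-u)(t)\|_{(a/2)}\le Ce^{-\theta/(2h)} .
\end{equation}
Outside the active cells we have $v=0$ and $|x|>1/(ah)$, so Lemma \ref{lem:analytic} bounds the weighted error there by $Ce^{-1/(2h)}$.

Consider an active cell with maximal vertex $(x_0,t_0)$, and let $P$ be the Taylor polynomial of $u$ of total degree $k$ at that vertex. The sides of the block are at most $kh\le\theta$, and we may assume $\theta\le1/4$. Lemma \ref{lem:analytic}, applied on $[\tau/2,T]$, shows that on the block
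\[
|u-P|+|\nabla_{x,t}(u-P)|\le Ce^{-a|x_0|}(C_1kh)^k,
\]
with $C_1$ independent of $\theta$.

The $i$-th Lagrange polynomial for the nodes $0,1,\dots,k$ and its derivative are both bounded on $[0,k]$ by $k^k/(i!\,(k-i)!)$. These bounds sum to $(2k)^k/k!\le(2e)^k$. So if the nodal values are bounded by $1$, the tensor interpolant and its gradient are bounded on the block by $Ch^{-1}C_2^k$, with $C_2=(2e)^{d+1}$. Interpolation reproduces $P$, hence on the cell
\[
|v-u|+|\nabla_{x,t}(v-u)|\le Ch^{-1}C_2^k\big[e^{-a|x_0|}(C_1\theta)^k+\delta\big].
\]
Since $\delta\le e^{-1/h}$, we have $e^{a|x|/2}\delta\le Ce^{-1/(2h)}$ on the cell. Choose $\theta_0$ with $C_1C_2\theta_0\le1/e$ and $\theta_0\log C_2\le1/4$. The weighted error is then at most $Ch^{-1}(e^{-k}+e^{-1/(4h)})$, which proves \eqref{eq:interp}.

Each of the three terms in \eqref{eq:E} is multilinear in $(u,\partial_tu,\nabla u)$. Replace one factor at a time by the corresponding factor for $v$. By \eqref{eq:conv}, \eqref{eq:interp} and Lemma \ref{lem:analytic}, each replacement changes the integrand by at most
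\[
Ce^{-\theta/(2h)}\big(\|\psi\|_*+\|\psi\|_*^2\big)(1+|x|)e^{-a|x|/2}.
\]
Integration gives the claim.
\end{proof}

\subsection{Stability in place of coercivity}
\begin{proposition}\label{prop:stab}
There is $c_1>0$ with the following property. Let $D$ be large and $n=\lfloor c_1D/\log D\rfloor$. If $\psi$ vanishes on $(R,\infty)$, $\|\psi\|_{H^s(0,R)}\le1$ and $\|\psi\|_{G,\tau}\le e^{-D}$, then
\begin{equation}\label{eq:stab1}
\|\psi\|_2\le Cn^{-s},\qquad\sup_{|\xi|\le n/(e^2R)}|\mF K_\psi(\xi)|\le Ce^{-n}.
\end{equation}
Moreover, the linear operator $\mJ_n$ in \eqref{eq:J}, which depends only on $n,d,R$, satisfies
\begin{equation}\label{eq:stab2}
\|\mJ_n\psi\|_2\le Ce^{-cD},\qquad\|f-\mJ_nf\|_2\le C\varpi(f,1/n)\quad\text{for all }f\in L^2(0,R).
\end{equation}
\end{proposition}

We use the following theorem of Vessella \cite{Ves}, in the form given in \cite[Theorem 4]{AEWZ}. Suppose that $f$ is real-analytic on $\Ball(x,2r)$ with $|\partial^\mu f|\le M|\mu|!\,(\rho r)^{-|\mu|}$ for all $\mu$, where $0<\rho\le1$, and that $E\subset\Ball(x,r)$ has positive measure. Then
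\begin{equation}\label{eq:vessella}
\sup_{\Ball(x,r)}|f|\le C'\Big(\frac1{|E|}\int_E|f|\Big)^{c'}M^{1-c'},
\end{equation}
where $c',C'>0$ depend only on $d$, $\rho$ and $|E|/|\Ball(x,r)|$.

\begin{proof}[Proof of Proposition \ref{prop:stab}]
\emph{Step 1: removing the weight.} Choose $t\in[\tau,T]$ such that $V=K_\psi*u(t)$ satisfies $\int|V|^2u(t)\le Ce^{-2D}$, and write $u$ for $u(t)$. By Lemma \ref{lem:analytic}, $u$ and the components of $V$ satisfy the hypothesis of \eqref{eq:vessella} with $r=R+1$, uniformly in the center $x$. Since $\psi$ has range $R$,
\begin{equation}\label{eq:Vlocal}
|V(x)|\le C\sup_{\Ball(x,R)}u\le Ce^{-a|x|}.
\end{equation}
Fix $x$, and note that $\min(|V|,u)^3\le|V|^2u$. There is a set $E\subset\Ball(x,1)$, of half the measure of that ball, on which either $|V|\le u$ throughout or $u\le|V|$ throughout.

In the first case $\int_E|V|\le Ce^{-2D/3}$ by H\"older's inequality, and \eqref{eq:vessella} gives $|V(x)|\le Ce^{-cD}$. In the second case the same reasoning gives $u\le Ce^{-cD}$ on $\Ball(x,R+1)$, and then $|V(x)|\le Ce^{-cD}$ by \eqref{eq:Vlocal}. Taking the geometric mean with \eqref{eq:Vlocal}, we obtain
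\begin{equation}\label{eq:Vsmall}
\|V\|_{(a/2)}\le Ce^{-cD}.
\end{equation}

\emph{Step 2: moments.} For complex $z$ with $|z|\le a/4$,
\[
\int V_1(x)e^{zx_1}dx=\int(K_\psi)_1(x)e^{zx_1}dx\ \int u(x)e^{zx_1}dx .
\]
The last factor is $1+O(|z|)$, so its modulus is at least $1/2$ on a fixed disc around $0$. On that disc the first factor on the right is at most $Ce^{-cD}$, by \eqref{eq:Vsmall}. Cauchy's estimates give $|\int(K_\psi)_1x_1^jdx|\le C^{j+1}j!\,e^{-cD}$ for all $j\ge0$.

This integral equals $\int_0^R\psi\,r^{j+d-1}dr\int_{\Sp}\omega_1^{j+1}d\omega$, and for odd $j$ the spherical factor is at least $c2^{-j}$. Therefore
\[
\Big|\int_0^R\psi(r)\,r^{d+2i}dr\Big|\le C^{i+1}(2i+1)!\,e^{-cD},\qquad i\ge0 .
\]
Let $q$ be an even polynomial of degree at most $n$. By Bernstein's growth inequality, $|q|\le C^n\|q\|_{L^\infty(0,R)}$ on the unit circle, so its coefficients obey the same bound. Hence $|\int\psi\,r^dq|\le(Cn)^{n+1}e^{-cD}\|q\|_{L^\infty(0,R)}$. For large $D$ we have $(n+1)\log(Cn)\le2c_1D$. Taking $c_1$ small, we conclude that
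\begin{equation}\label{eq:moments}
\Big|\int_0^R\psi(r)\,r^dq(r)\,dr\Big|\le Ce^{-cD}\|q\|_{L^\infty(0,R)}\qquad\text{for even $q$ with }\deg q\le n .
\end{equation}

\emph{Step 3: low frequencies.} Let $|\xi|\le n/(e^2R)$. The Taylor polynomial of degree $n-1$ of $r\mapsto Y(r|\xi|)$ at $0$ has the form $rq(r)$, with $q$ even and $\|q\|_{L^\infty(0,R)}\le C|\xi|e^{R|\xi|}\le Ce^n$. The remainder on $[0,R]$ is at most $C(R|\xi|)^n/n!\le Ce^{-n}$. By \eqref{eq:FK} and \eqref{eq:moments},
\[
|\mF K_\psi(\xi)|\le Ce^{n-cD}+Ce^{-n}\le Ce^{-n}.
\]

\emph{Step 4: an even Jackson kernel.} Let $m$ be the largest odd integer with $(2d+4)m\le n$, and let $T_m$ be the Chebyshev polynomial. Put
\[
W(y)=\Big(\frac{T_m(y/2R)}{my/2R}\Big)^{2d+4}.
\]
This is a nonnegative even polynomial of degree at most $n$. Since $|T_m(z)|=|\sin(m\arcsin z)|$ on $[-1,1]$, we have $W(y)\ge c$ for $|y|\le R/m$ and $W(y)\le C(1+m|y|)^{-d-4}$ for $|y|\le2R$. For $y\in[0,R]$ define $q_y(r)=W(r-y)+W(r+y)$, which is even in $r$, and
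\begin{equation}\label{eq:J}
\mJ_nf(y)=\frac1{Z_y}\int_0^Rf(r)\,r^dq_y(r)\,dr,\qquad Z_y=\int_0^Rr^dq_y(r)\,dr .
\end{equation}
The set $[0,R]\cap[y-R/m,y+R/m]$ contains an interval of length $R/(2m)$ on which $r\ge c(y+1/m)$. So $Z_y\ge cm^{-1}(y+1/m)^d$. With \eqref{eq:moments} this gives $|\mJ_n\psi|\le Cm^{d+1}e^{-cD}$, and hence the first bound in \eqref{eq:stab2}.

Using $r+y\ge|r-y|$ and $r\le(y+1/m)(1+m|r-y|)$, we also get
\[
0\le Z_y^{-1}r^dq_y(r)\le Cm(1+m|r-y|)^{-4},\qquad r,y\in[0,R].
\]
Since $\mJ_n1=1$, Minkowski's inequality and the bound $\varpi(f,z)\le(1+mz)\varpi(f,1/m)$ yield
\[
\|f-\mJ_nf\|_2\le C\int_0^Rm(1+mz)^{-4}\varpi(f,z)\,dz\le C\varpi(f,1/n).
\]
This is the second bound in \eqref{eq:stab2}.

\emph{Step 5: the $L^2$ bound.} For $s=0$ there is nothing to prove. For $s\ge1$, use $\varpi(\psi,z)\le z\|\psi'\|_{L^2(0,R)}$ and the interpolation inequality $\|\psi'\|_{L^2(0,R)}\le C\|\psi\|_2^{1-1/s}\|\psi\|_{H^s(0,R)}^{1/s}$. Then \eqref{eq:stab2} gives
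\[
\|\psi\|_2\le Ce^{-cD}+Cn^{-1}\|\psi\|_2^{1-1/s},
\]
and therefore $\|\psi\|_2\le Cn^{-s}$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}
Let $\mathcal A$ be the set of pairs $(\phi,u)$ that satisfy Assumptions \ref{ass} and \ref{ass:range} and $\|u_0\|_{H^\beta}\le B$. We take $B$ sufficiently large in terms of $d,\nu,T,a,R,s,\beta$; the constants in this section do not depend on $B$. An estimator is now any map from data to kernels. Its worst-case error is the supremum over $\mathcal A$ and over all data satisfying \eqref{eq:data}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\delta>0$ be small, let $D=\log(1/\delta)$, and let the mesh be arbitrary.
\begin{enumerate}
\item[\rm(a)] Every estimator has worst-case error at least $c\,(\log D/D)^s$ in $L^2(\rhoT)$.
\item[\rm(b)] Fix $\Lambda>0$, and let $\delta$ be small also in terms of $\Lambda$. Every estimator with values in the ball of radius $\Lambda$ of $L^2(0,R)$ has worst-case error at least $c\,(D+1/\Delta t)^{-s-\beta-(d+1)/2}$ in $\|\cdot\|_G$.
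\end{enumerate}
\end{theorem}

If $\Delta x+\Delta t\le C/D$, then $h\asymp1/D$. So (a) and Theorem \ref{thm:rate}(a) show that the minimax error in $L^2(\rhoT)$ has exact order $(h\log\frac1h)^s$. If moreover $\Delta t\asymp1/D$, then (b) matches Theorem \ref{thm:rate}(b) up to a power of $\log\frac1h$. The estimator \eqref{eq:est} on $\mH_{\rm II}$ is bounded in the sense of (b).

Both parts compare an oscillating kernel with the zero kernel.

\subsection{An oscillating kernel}
Fix $\chi\in C_c^\infty(R/3,2R/3)$ with $\chi\ge0$ and $\int\chi=1$. For a large integer $n$, let $m=\lfloor Rn/(3\pi)\rfloor$. Let $\chi_n$ be the convolution of $\chi$ with $m$ copies of the measure that puts mass $1/2$ at each of $\pm\pi/(2n)$. This is a variant of the classical construction of cutoffs by repeated convolution.

The function $\chi_n$ is a probability density supported in $[R/6,5R/6]$, and each of its derivatives is bounded uniformly in $n$. Its Fourier transform $\mF\chi(z)\cos^m(\pi z/2n)$ vanishes to order $m$ at $z=\pm n$. For a small constant $\eta>0$ and $\vartheta$ as in \eqref{eq:bessel}, put
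\[
\psi_n(r)=\eta\,n^{-s}r^{1-d}\chi_n(r)\cos(nr-\vartheta),\qquad K=K_{\psi_n}.
\]
Then $\|\psi_n\|_{H^s(0,R)}\le C\eta$, $\|\psi_n\|_2\asymp\eta n^{-s}$, and $\int\psi_n\,r^{d-1+j}dr=0$ for $0\le j<m$. We claim that
\begin{equation}\label{eq:Kn}
|\mF K(\xi)|\le C\frac{(R|\xi|)^m}{m!},\qquad|\mF K(ne_1)|\ge c\,\eta\,n^{-s-(d-1)/2}.
\end{equation}
The first bound follows from \eqref{eq:FK}, the vanishing moments and Taylor's formula. The second follows from \eqref{eq:FK} and \eqref{eq:bessel}, because $\int\chi_n\,r^{-(d-1)/2}\cos^2(nr-\vartheta)\,dr\ge c$ for large $n$.

Let $g=S_1(c_ae^{-a|\cdot|})$, with $c_a$ chosen so that $\int g=1$. For $t\in[0,T]$ we have $S_tg\asymp e^{-a|x|}$ and $|\mF S_tg|\le e^{-\nu|\xi|^2}$. Let $u_0$ be a probability density with $g/2\le u_0\le2g$. By \eqref{eq:conv}, if $\eta$ is small then the right side of \eqref{eq:mild}, with kernel $\psi_n$, is a contraction on a fixed ball for the norm $\sup_{t\le T}\|\cdot\|_{(a)}$. Its fixed point $u$ solves a linear Fokker--Planck equation with bounded drift, so $u(t)$ is a probability density. Also $\|u(t)-S_tu_0\|_{(a)}\le C\eta$. Thus, for small $\eta$,
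\begin{equation}\label{eq:ubounds}
\|u(t)\|_{(a)}\le C,\qquad u\ge c\ \text{ on }\Ball(0,R+1)\times[0,T].
\end{equation}

\subsection{The lower bound in \texorpdfstring{$L^2(\rhoT)$}{L2}}
\begin{proof}[Proof of Theorem \ref{thm:lower}\,{\rm(a)}]
Take $u_0=g$ and $\widetilde u(t)=S_tg$. Both $(\psi_n,u)$ and $(0,\widetilde u)$ belong to $\mathcal A$. By \eqref{eq:Kn},
\begin{equation}\label{eq:Kg}
\|K*S_tg\|_\infty\le C\int\frac{(R|\xi|)^m}{m!}e^{-\nu|\xi|^2}d\xi\le C^mm^{-m/2}\le Ce^{-cn\log n}.
\end{equation}
By \eqref{eq:mild} and \eqref{eq:conv},
\[
\sup_t\|u-\widetilde u\|_{(a)}\le C\sup_t\|K*u\|_\infty\le Ce^{-cn\log n}+C\eta\sup_t\|u-\widetilde u\|_{(a)} .
\]
Fix $\eta$ so small that the last term can be absorbed. For $n=\lceil C_3D/\log D\rceil$ with $C_3$ large, we get $|u-\widetilde u|\le\delta$ everywhere. So the mesh values of $\widetilde u$ are admissible data for both pairs.

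By \eqref{eq:ubounds} and the same bound for $\widetilde u$, the measures $\rhoT$ of both pairs have density at least $c$ on $[R/6,5R/6]$. By the triangle inequality in $L^2(R/6,5R/6)$, every estimator has error at least $c\|\psi_n\|_2\ge cn^{-s}$ for one of the two pairs.
\end{proof}

\subsection{The lower bound in the norm of the error functional}
Here the initial density must oscillate at the frequency of the kernel. The interaction dies out before the first observation, but it leaves a low-frequency trace of polynomial size. We reproduce that trace by changing the initial density of the heat flow.

\begin{proof}[Proof of Theorem \ref{thm:lower}\,{\rm(b)}]
Keep $\eta$ fixed and put $\gamma=s+\beta+(d-1)/2$. Choose an even $\zeta\in C_c^\infty(\R^d)$ equal to $1$ on $\Ball(0,R+2)$, and $\eta_1>0$ with $\eta_1|\zeta|\le g/2$. Let $u$ be the solution with kernel $\psi_n$ and
\[
u_0=g+\eta_1n^{-\beta}\zeta(x)\sin(nx_1).
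\]
This is a probability density with $\|u_0\|_{H^\beta}\le C$, so $(\psi_n,u)\in\mathcal A$.

\emph{Step 1: decay of the interaction.} Put $b=K*u$, $F=ub$ and $\kappa=m/(e^2R)\asymp n$. Let $H(t)=\|\mathbf 1_{|\xi|>\kappa}\mF u(t)\|_2$. By \eqref{eq:Kn}, $|\mF K|\le Ce^{-m}$ for $|\xi|\le\kappa$. Together with \eqref{eq:FKdecay} and $\|K\|_2\le C$, this gives
\[
\|b\|_2\le Cn^{-s-(d-1)/2}H+Ce^{-m/2},\qquad\|b\|_\infty\le CH+Ce^{-m/2}.
\]
The energy inequality \eqref{eq:energy} with $w=\mathbf 1_{|\xi|>\kappa}$ yields $(H^2)'\le(C-\nu\kappa^2)H^2+Ce^{-m}$. Since $H(0)\le Cn^{-\beta}$, we get $H(t)\le Cn^{-\beta}e^{-\nu\kappa^2t/4}+Ce^{-m/2}$ for large $n$. So there is $c_0>0$ with
\begin{equation}\label{eq:F}
n^\gamma\|F(t)\|_2+\|F(t)\|_{(a)}\le C\exp\big(-c_0\min\{n^2t,n\}\big),\qquad0<t\le T .
\end{equation}

\emph{Step 2: a truncated backward heat flow.} Let $\ell=n\sqrt{c_0/(4\nu)}$. Take an even $\sigma\in C_c^\infty(\Ball(0,1))$ with $0\le\sigma\le1$ and $\sigma=1$ on $\Ball(0,1/2)$, and set
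\[
\Theta(x)=\ell^d(\mF^{-1}\sigma)(\ell x)\,e^{-|x|^2/2}.
\]
Then $\mF\Theta$ is the convolution of $\sigma(\cdot/\ell)$ with the standard Gaussian density. So $0\le\mF\Theta\le1$, and $1-\mF\Theta\le Ce^{-cn^2}$ for $|\xi|\le\ell/4$. The function $\Theta$ is entire, and the Paley--Wiener estimate gives
\[
|\partial^\mu\Theta(x+iy)|\le C_\mu\,\ell^{d+|\mu|}(1+\ell|x|)^{-d-1}e^{\ell|y|+|y|^2-|x|^2/4}.
\]
For $0<r\le1/n$ define the real function $\Theta_r(x)=\int\Theta(x+iy)\Gamma_r(y)\,dy$. Shifting the contour shows that $\mF\Theta_r=e^{\nu r|\xi|^2}\mF\Theta$. Since $\ell|y|\le2\nu r\ell^2+|y|^2/(8\nu r)$, we have, for large $n$,
\begin{equation}\label{eq:Theta}
\|e^{a|\cdot|}\partial^\mu\Theta_r\|_1\le C_\mu\,\ell^{|\mu|}e^{2\nu r\ell^2}\le C_\mu\,n^{|\mu|}e^{c_0n^2r/2}.
\end{equation}
Define
\[
p=\int_0^{1/n}\nabla\cdot\big(\Theta_r*F(r)\big)\,dr,\qquad\widetilde u(t)=S_t(u_0+p).
\]
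Then $\int p=0$. By \eqref{eq:F} and \eqref{eq:Theta}, $\|p\|_{(a)}\le C/n$ and $\|p\|_{H^j}\le C_jn^{j-1-\gamma}$ for integers $j\ge0$. By interpolation, $\|p\|_{H^\beta}\le C$. So for large $n$, $u_0+p$ is a probability density between $g/4$ and $2g$. Hence $(0,\widetilde u)\in\mathcal A$, and $\widetilde u$ also satisfies \eqref{eq:ubounds}.

\emph{Step 3: the data agree.} Let $t\ge2/n$. Since $S_t\Theta_r=S_{t-r}\Theta$,
\[
u(t)-\widetilde u(t)=\int_0^{1/n}\nabla\cdot S_{t-r}(F-\Theta*F)(r)\,dr+\int_{1/n}^t\nabla\cdot S_{t-r}F(r)\,dr .
\]
The first term is bounded pointwise by
\[
C\sup_r\|F(r)\|_2\,\big\||\xi|e^{-\nu|\xi|^2/n}(1-\mF\Theta)\big\|_2\le Ce^{-cn}.
\]
The second is at most $Ce^{-c_0n}$ by \eqref{eq:F}. Take $n=\lceil C_4(D+1/\Delta t)\rceil$ with $C_4\ge2$ large. Then $|u-\widetilde u|\le\delta$ at all times $t\ge\Delta t$, and the mesh values of $\widetilde u$ are admissible data for both pairs.

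\emph{Step 4: the kernels are separated.} Let $0<t\le n^{-2}$. By \eqref{eq:mild}, \eqref{eq:F} and the bound on $\|p\|_2$,
\begin{equation}\label{eq:close}
\|u(t)-S_tu_0\|_2+\|\widetilde u(t)-S_tu_0\|_2\le Cn^{-\gamma-1}.
\end{equation}
On $\Ball(0,R+1)$ we have $S_t(\zeta\sin nx_1)=e^{-\nu n^2t}\sin(nx_1)+O(e^{-cn^2})$. With \eqref{eq:Kg}, this gives, on $\Ball(0,1)$,
\[
|K*S_tu_0(x)|=\eta_1n^{-\beta}e^{-\nu n^2t}\,|\mF K(ne_1)|\,|\cos nx_1|+O(e^{-cn}).
\]
By \eqref{eq:Kn} and \eqref{eq:close}, it follows that $\|K*u(t)\|_{L^2(\Ball(0,1))}\ge cn^{-\gamma}$.

Let $\varphi$ be the output of the estimator on the common data, and write
\[
K*u=K_{\psi_n-\varphi}*u+K_\varphi*\widetilde u+K_\varphi*(u-\widetilde u).
\]
By \eqref{eq:close}, the last term has $L^2$ norm at most $C\Lambda n^{-\gamma-1}$. Since $u,\widetilde u\ge c$ on $\Ball(0,1)$, we obtain, for large $n$,
\[
\int|K_{\varphi-\psi_n}*u|^2u\,dx+\int|K_\varphi*\widetilde u|^2\,\widetilde u\,dx\ge cn^{-2\gamma}.
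\]
Integrating over $0<t\le n^{-2}$ shows that the error is at least $cn^{-\gamma-1}$ for one of the two pairs.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
With a discretization of growing order, the error functional of Lang and Lu recovers the interaction force at an exponential rate at positive times, without any smoothness of the kernel. For kernels of finite range, this accuracy is enough to overcome the ill-posedness of the problem. It gives algebraic rates in both norms of \cite{LL22}, and their exponents are optimal for exponentially accurate data in the sense of Theorem \ref{thm:lower}.

The following questions remain open.
\begin{itemize}
\item Exact data. The lower bounds use $\delta>0$, and we do not know the minimax rates for $\delta=0$. A logarithmic gap also remains between Theorems \ref{thm:rate}(b) and \ref{thm:lower}(b).
\item Other kernels. Assumption \ref{ass} excludes forces that grow at infinity or are not locally integrable, such as those in the cubic and repulsive-attractive examples of \cite{LL22}.
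\item Computation. The admissible values of $\theta$ depend on the a priori bounds, and the observation window grows like $1/h$. We have not optimized the constants or tested the estimator numerically.
\end{itemize}

\appendix
\section{Appendix: regularity of the solution and approximation error}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
Let $z=(\eta,\zeta)$ range over the polydisc $\{|\eta_j|<1,\ |\zeta-1|<1/2\}\subset\mathbb C^d\times\mathbb C$, and put
\[
\Gamma^z_t(x)=(4\pi\nu\zeta t)^{-d/2}\exp\Big(-\frac{\sum_j(x_j+t\eta_j)^2}{4\nu\zeta t}\Big).
\]
Since $\operatorname{Re}(1/\zeta)\ge2/3$, we have $|\Gamma^z_t(x)|\le Ct^{-d/2}e^{-|x|^2/(6\nu t)+C|x|}$ for $t\le1$. So for some $C_0\ge1$,
\[
\|e^{a|\cdot|}\Gamma^z_t\|_1\le C_0,\qquad\|e^{a|\cdot|}\nabla\Gamma^z_t\|_1\le C_0t^{-1/2},\qquad0<t\le1 .
\]
Fix $t_0\in[0,T)$ and consider, for $0<t\le\sigma\le1$, the equation
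\begin{equation}\label{eq:U}
U(t)=\Gamma^z_t*u(t_0)+\zeta\int_0^t\nabla\cdot\big(\Gamma^z_{t-r}*[U\,(K_\phi*U)](r)\big)\,dr .
\end{equation}
By \eqref{eq:conv}, the integral is a bilinear map of norm at most $C\sqrt\sigma$ for the norm $\sup_{t\le\sigma}\|\cdot\|_{(a)}$. Choose $\sigma\le\tau$ small, independently of $t_0$ and $z$, so that $e^{a\sqrt d\sigma}\le2$ and the right side of \eqref{eq:U} is a contraction of the ball of radius $2C_0B$. For each $(x,t)$ the Picard iterates are holomorphic in $z$, by Fubini's and Morera's theorems, and they converge uniformly. So the fixed point $U(x,t;z)$ is holomorphic in $z$, and $|U|\le2C_0Be^{-a|x|}$.

Let $z$ be real with $t_0+\zeta\sigma\le T$. Restart \eqref{eq:mild} at $t_0$ and change variables. This shows that $u(x+t\eta,t_0+\zeta t)$ solves \eqref{eq:U}. It lies in the same ball, so it equals $U$.

Now let $t\in[\tau,T)$ and $t_0=t-\sigma$. For real $z$ near $(0,1)$ we have
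\[
u\big(x+\sigma\eta,\,t+\sigma(\zeta-1)\big)=U(x,\sigma;z).
\]
Cauchy's estimates give $|\partial^\mu_{x,t}u(x,t)|\le2C_0Be^{-a|x|}\mu!\,(2/\sigma)^{|\mu|}$. These bounds extend to $t=T$ by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
For $x\in\R^d$ and $t\in[\tau,T]$, write
\begin{equation}\label{eq:polar}
K_\varphi*u(x,t)=\int_0^\infty\varphi(r)\,r^{d-1}g_{x,t}(r)\,dr,\qquad g_{x,t}(r)=\int_{\Sp}\omega\,u(x-r\omega,t)\,d\omega .
\end{equation}
By Lemma \ref{lem:analytic}, $|g_{x,t}^{(j)}|\le C^{j+1}j!$ on $\R$. So $g_{x,t}$ extends to a holomorphic function bounded by $C$ on a strip of fixed width. By Bernstein's theorem on the approximation of analytic functions \cite{DL}, on any interval of fixed length it is within $Ce^{-cp}$ of a polynomial of degree at most $p$. The constants are uniform in $x$, $t$ and the position of the interval.

\emph{The space $\mH_{\rm I}$.} Let $\mathcal V=\{r^{d-1}q:\deg q\le N-d+1\}$ and $I_j=(j,j+1)$. On a unit interval, a polynomial $Q$ of degree at most $N$ satisfies the Markov and Nikolskii inequalities $\|Q'\|_\infty\le2N^2\|Q\|_\infty$ and $\|Q\|_\infty\le(N+1)\|Q\|_2$. With Taylor's formula at $0$ when $j=0$, they give
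\[
|Q(r)|\le CN^{2d-1}\min(r,1)^{d-1}\|Q\|_{L^2(I_j)},\qquad Q\in\mathcal V,\ r\in I_j .
\]
So the functional $Q\mapsto\int_{I_j}\phi\,Q$ has norm at most $CN^{2d-1}$ on $\mathcal V\subset L^2(I_j)$. On each $I_j$ with $j<N$, let $\psi$ be its Riesz representative, and let $\psi=0$ beyond $N$. Then $\psi\in\mH_{\rm I}$, $\|\psi\|_2\le CN^{2d}$, and $\int_{I_j}(\psi-\phi)Q=0$ for $Q\in\mathcal V$ and $j<N$. Subtracting the polynomial approximation of $g_{x,t}$ on each $I_j$ in \eqref{eq:polar}, we get
\[
|K_{\psi-\phi\mathbf 1_{[0,N]}}*u|\le CN^{3d}e^{-cN}.
\]
It remains to bound the field $K_{\phi\mathbf 1_{(N,\infty)}}*u$. For $|x|\le N/2$ it involves $u(y,t)$ only at $|y|\ge N/2$, so it is at most $Ce^{-aN/4}$ by \eqref{eq:conv}. For $|x|>N/2$ it is bounded, and $u$ has mass at most $Ce^{-cN}$ there. Hence $\|\psi-\phi\|_{G,\tau}\le Ce^{-cN}$.

\emph{The space $\mH_{\rm II}$.} Let $\psi^{(s)}$ be the orthogonal projection of $\phi^{(s)}$ in $L^2(0,R)$ onto the polynomials of degree at most $N-s$, and let $\psi^{(j)}(0)=\phi^{(j)}(0)$ for $j<s$. Then $\psi\in\mH_{\rm II}$ and $\|\psi\|_{H^s(0,R)}\le C$.

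Let $\deg Q\le N-2s$, and let $\widetilde Q$ be the $s$-fold antiderivative of $Q$ that vanishes to order $s$ at $R$. Integrating by parts $s$ times produces no boundary terms, so
\[
\int_0^R(\psi-\phi)\,Q=(-1)^s\int_0^R(\psi-\phi)^{(s)}\,\widetilde Q=0 .
\]
In \eqref{eq:polar} with $\varphi=\psi-\phi$, we may therefore subtract from $g_{x,t}$ any polynomial of degree at most $N-2s-d+1$. This gives $|K_{\psi-\phi}*u|\le Ce^{-cN}$ on $\R^d\times[\tau,T]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Put $b=K_\phi*u$. For a bounded weight $w(\xi)\ge0$, let $E(t)=\|w\mF u(t)\|_2^2$. The function $E$ is continuous at $t=0$ by \eqref{eq:mild}, and continuously differentiable for $t>0$ by Lemma \ref{lem:analytic}. From $\partial_t\mF u=-\nu|\xi|^2\mF u+i\xi\cdot\mF(ub)$ we obtain
\begin{equation}\label{eq:energy}
E'+\nu\big\||\xi|\,w\mF u\big\|_2^2\le\nu^{-1}\|w\mF(ub)\|_2^2 .
\end{equation}
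By Assumption \ref{ass:range}, $K_\phi\in L^2(\R^d)$. So $\|w\mF b\|_1\le C\sqrt E$ and $\|\mF b\|_1\le C$.

Let $u_0\in H^\beta$, and take $w=\min(1+|\xi|,M)^\beta$ with $M\ge1$. Since $w(\xi)\le2^\beta[w(\xi-\xi')+w(\xi')]$, Young's inequality gives
\[
\|w\mF(ub)\|_2\le C\big(\|w\mF u\|_2\|\mF b\|_1+\|\mF u\|_2\|w\mF b\|_1\big)\le C\sqrt E .
\]
By \eqref{eq:energy} and Gr\"onwall's lemma, $\int_0^T\||\xi|\,w\mF u\|_2^2dt\le C$ uniformly in $M$. Letting $M\to\infty$ proves the first claim.

For the second, take $w=e^{\varrho\min(|\xi|,M)}$. Now $w(\xi)\le w(\xi-\xi')w(\xi')$, so $\|w\mF(ub)\|_2\le CE$ and $E'\le CE^2$. Hence $E\le2B^2$ on an interval $[0,t_1]$ that does not depend on $M$. Letting $M\to\infty$ gives $\int_{|\xi|>\kappa}|\mF u|^2\le2B^2e^{-2\varrho\kappa}$ for $t\le t_1$. For $t\ge t_1$, Lemma \ref{lem:analytic} gives $\||\xi|^j\mF u\|_2\le C^{j+1}j!$ for all $j$. Choosing $j=\lfloor c\kappa\rfloor$ with $c$ small gives the bound $Ce^{-c\kappa}$ there as well.
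\end{proof}

\end{document}
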